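\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Problem}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\varF}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Fix}{\mathrm{Fix}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ph}{\varphi}
\newcommand{\pair}[2]{\langle #1, #2 \rangle}
\DeclareMathOperator{\Ker}{Ker}

\title{Local Max-Entropy and Free Energy Correspondences\\
proved by Double Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cluster variational method \cite{Kikuchi,Morita} replaces the entropy and
the free energies of a large system by weighted sums over a family $K$ of small
regions. Extending the correspondence of Yedidia, Freeman and Weiss \cite{YFW},
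Peltre \cite{P22} showed that three variational principles obtained in this way
are solved by the stationary states of generalised belief propagation (GBP).
Two of them range over beliefs and the third ranges over potentials.

His proofs depend on a homological lemma, derived from the interaction
decomposition theorem \cite{Kellerer,Matus} when $K$ is closed under
intersection \cite{P19,phd}. Direct arguments cover parts of the result.
Sergeant-Perthuis \cite{SP} treats optimisation over consistent families on any
finite poset, and Werner \cite{Werner} treats the principle on potentials in the
case of factor graphs.

We prove all three correspondences from a single exchange of two finite sums,
which expresses that the Bethe-Kikuchi mean energy is exact. The main
simplification concerns the principle on potentials. There the consistent belief
is just the Lagrange multiplier of energy conservation, and the retraction of
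critical points onto GBP equilibria amounts to taking marginals from maximal
regions. The proof is self-contained, allows vanishing weights and needs no
assumption on $K$. One correction to \cite{P22} is necessary: the multiplier
$\beta$ of the max-entropy principle may have any sign.
\end{abstract}

\section{Local statistical systems: duality and combinatorics}

We keep the notation of \cite{P22}. Let $\Omega$ be a finite set, let
$(E_i)_{i \in \Omega}$ be non-empty finite sets, and put
$E_a = \prod_{i \in a} E_i$ for $a \subseteq \Omega$. Fix any non-empty family
$K$ of subsets of $\Omega$, called regions. Sums over regions always run in $K$,
and $\subset$ denotes strict inclusion. For a subspace $A$ of a
finite-dimensional space, $A^\perp$ is its annihilator in the dual.

{\it Local observables} on $a$ are the elements of $\R^{E_a}$. An observable on
$b \subseteq a$ is also regarded as an observable on $a$. The spaces of
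potentials and of fluxes are $C_0 = \prod_a \R^{E_a}$ and
$C_1 = \prod_{a \supset b} \R^{E_b}$. We write $\R^K \subseteq C_0$ for the
families of constant functions.

{\it Local densities} are the elements of $C_0^*$, paired with potentials by
$\pair{q}{v} = \sum_a \pair{q_a}{v_a}$. The marginal of $q_a$ on $b \subseteq a$
is defined by $\pair{\pi_*^{a \to b} q_a}{f} = \pair{q_a}{f}$ for all
$f \in \R^{E_b}$. The operators $\delta : C_1 \to C_0$ and
$d : C_0^* \to C_1^*$ are
\[
  (\delta\ph)_b = \sum_{a \supset b} \ph_{a \to b}
                 - \sum_{b' \subset b} \ph_{b \to b'},
  \qquad
  (dq)_{a \to b} = q_b - \pi_*^{a \to b} q_a .
\]
A density is {\it consistent} if $dq = 0$, and the {\it class} of $h \in C_0$ is
$[h] = h + \delta C_1$. Collecting the two terms that contain each
$\ph_{a \to b}$ gives $\pair{q}{\delta\ph} = \pair{dq}{\ph}$, so that
\begin{equation} \label{dual}
  \Ker(d)^\perp = \delta C_1 .
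\end{equation}

The {\it Gibbs correspondence} at inverse temperature $\beta > 0$ sends a
potential $v$ to the local energies $V = \zeta v$, and then to the beliefs
$\rho^\beta(V)$, where
\[
  (\zeta v)_a = \sum_{b \subseteq a} v_b,
  \qquad
  \rho^\beta(V)_a = \frac{\e^{-\beta V_a}}{\sum_{E_a} \e^{-\beta V_a}} .
\]
Being unitriangular, $\zeta$ is an automorphism of both $C_0$ and $\R^K$. Hence
two potentials have the same beliefs exactly when they differ by an element of
$\R^K$.

The {\it Bethe-Kikuchi coefficients} are the integers $c_a$ determined, by
descending induction, from
\begin{equation} \label{count}
  \sum_{a \supseteq b} c_a = 1 \qquad \text{for all } b \in K .
\end{equation}
They equal $1$ on maximal regions and may vanish on others. We write $c$ for
multiplication by these coefficients, on $C_0$ as well as on $C_0^*$.

\section{Cluster variational principles and diffusion}

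Let $\Delta_0 \subseteq C_0^*$ be the set of families of strictly positive
probability distributions, and let $\Gamma_0 = \Delta_0 \cap \Ker(d)$.

\begin{Definition}
The {\em consistent manifold} is
$\Fix^\beta = \{ v \in C_0 \mid \rho^\beta(\zeta v) \in \Gamma_0 \}$.
\end{Definition}

We recall why this set describes GBP equilibria, a fact due to Peltre
\cite[prop.~5.17]{phd} which the proofs of section \ref{sec-thms} do not use.
With $p = \rho^1(\zeta v)$, the normalised GBP flux is
$\Phi(v)_{a \to b} = \ln p_b - \ln \pi_*^{a \to b} p_a$. GBP is the Euler scheme
of the diffusion $\dot v = \delta \Phi(v)$, which preserves classes. By
monotonicity of the logarithm, $\pair{p}{\delta\Phi(v)} = \pair{dp}{\Phi(v)}$ is
positive unless $dp = 0$, in which case $\Phi(v) = 0$. The stationary states in
$[h]$ are therefore the points of $[h] \cap \Fix^1$. Other temperatures follow
by rescaling $v$.

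\begin{Definition}
For $p \in \Delta_0$, $V \in C_0$ and $\beta > 0$, the Bethe-Kikuchi
{\em entropy}, {\em variational free energy} and {\em free energy} are
\begin{gather*}
  \check S(p) = - \sum_a c_a \pair{p_a}{\ln p_a},
  \qquad
  \check\varF^\beta(p, V) = \pair{p}{cV} - \frac 1 \beta \check S(p), \\
  \check F^\beta(V) = - \frac 1 \beta \sum_a c_a \ln \sum_{E_a} \e^{-\beta V_a}.
\end{gather*}
\end{Definition}

Fix $h \in C_0$ and let $H = \zeta h$. The three problems of \cite{P22} are the
following. Each constraint set is open in an affine space, and a point is
{\it critical} when the differential of the functional vanishes on the
directions of that space.

\begin{Problem} \label{pb1}
Given $\beta > 0$, find the critical points of $\check\varF^\beta(\cdot, H)$ on
$\Gamma_0$.
\end{Problem}

\begin{Problem} \label{pb2}
Given $\U \in \R$, find the critical points of $\check S$ on
$\{ p \in \Gamma_0 \mid \pair{p}{h} = \U \}$.
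\end{Problem}

\begin{Problem} \label{pb3}
Given $\beta > 0$, find the critical points of $\check F^\beta$ on
$\{ \zeta v \mid v \in [h] \}$.
\end{Problem}

Problem \ref{pb1} is the one studied in \cite{YFW}. Werner
\cite[thm.~2]{Werner} solved problem \ref{pb3} on factor graphs, by computing
the gradient in coordinates and inverting a linear system at each variable. An
expanded account of all three problems is given in \cite{P23}; our comparisons
refer to the proofs in \cite{P22}.

\section{Correspondence theorems} \label{sec-thms}

The theorems are numbered as in \cite{P22}, where $K$ is assumed to be closed
under intersection.

\begin{Theorem} \label{thm1}
The solutions of problem \ref{pb1} are exactly the beliefs
$p = \rho^\beta(\zeta v)$ with $v \in [h] \cap \Fix^\beta$.
\end{Theorem}

\begin{Theorem} \label{thm2}
The solutions of problem \ref{pb2} are exactly the beliefs
$p = \rho^1(\zeta \bar v)$ such that $\pair{p}{h} = \U$ and
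$\bar v \in [\beta h] \cap \Fix^1$ for some $\beta \in \R$. The values of
$\beta$ that occur for a solution $p$ are its Lagrange multipliers, that is,
those for which $\check S - \beta \pair{\cdot}{h}$ is critical on $\Gamma_0$ at
$p$.
\end{Theorem}

The statement printed in \cite{P22} asks for $\beta > 0$. By theorem \ref{thm2},
this selects precisely the solutions that have a positive multiplier, and there
can be others. Take a single region with states $\{-1, 0, 1\}$, $h(x) = x$ and
$\U = 0$. The uniform belief maximises entropy and solves problem \ref{pb2}.
However $[\beta h] = \{\beta h\}$, and $\rho^1(\beta h)$ is uniform only for
$\beta = 0$. Likewise $0 < \U < 1$ forces $\beta < 0$.

\begin{Definition}
The {\em weakly consistent manifold} is
$\Fix_+^\beta = \Fix^\beta + \Ker(c\zeta)$.
\end{Definition}

\begin{Theorem} \label{thm3}
The solutions of problem \ref{pb3} are exactly the energies $V = \zeta v$ with
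$v \in [h] \cap \Fix_+^\beta$. There is a smooth retraction
$r^\beta : \Fix_+^\beta \to \Fix^\beta$, independent of $h$, which maps
$[h] \cap \Fix_+^\beta$ onto $[h] \cap \Fix^\beta$.
\end{Theorem}

The only combinatorial input is the exactness of the mean energy. This identity
is classical \cite{YFW}, and it also appears in \cite[sec.~2]{P22}, where it
serves to formulate problem \ref{pb2}. Our point is that nothing more is needed.

\begin{Lemma} \label{lem}
For all $q \in \Ker(d)$ and $v \in C_0$, one has
$\pair{cq}{\zeta v} = \pair{q}{c\zeta v} = \pair{q}{v}$.
\end{Lemma}

\begin{proof}[Proof of lemma \ref{lem}]
Consistency gives $\pair{q_a}{v_b} = \pair{q_b}{v_b}$ for $b \subseteq a$, so by
\eqref{count}
\[
  \sum_a c_a \sum_{b \subseteq a} \pair{q_a}{v_b}
  = \sum_b \Big( \sum_{a \supseteq b} c_a \Big) \pair{q_b}{v_b}
  = \pair{q}{v}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of theorem \ref{thm1}]
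The tangent space of $\Gamma_0$ is $T = \Ker(d) \cap (\R^K)^\perp$, and
$T^\perp = \delta C_1 + \R^K$ by \eqref{dual}. Let $p \in \Gamma_0$ and
$u = \zeta^{-1}(-\ln p)$. The potentials $\bar v$ with
$\rho^1(\zeta \bar v) = p$ form the coset $u + \R^K$, which lies in $\Fix^1$.
The components of any $t \in T$ have mass zero, so the derivative of $\check S$
at $p$ along $t$ is $\pair{t}{-c \ln p}$. This equals $\pair{t}{u}$ by lemma
\ref{lem}. Hence, for every real $\beta$,
\begin{equation} \label{crit}
\begin{aligned}
  \check S - \beta \pair{\cdot}{h} \text{ is critical on } \Gamma_0
  \text{ at } p
  \quad&\Leftrightarrow\quad u - \beta h \in \delta C_1 + \R^K \\
  &\Leftrightarrow\quad p = \rho^1(\zeta \bar v)
  \text{ for some } \bar v \in [\beta h] \cap \Fix^1 .
\end{aligned}
\end{equation}
For $\beta > 0$, lemma \ref{lem} shows that this functional equals
$-\beta \check\varF^\beta(\cdot, H)$ on $\Gamma_0$. The theorem follows by
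writing $\bar v = \beta v$.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm2}]
A linear form on $T$ vanishes on the kernel of $\pair{\cdot}{h}|_T$ if and only
if it is a real multiple of $\pair{\cdot}{h}|_T$, even when the latter is zero.
So a belief $p \in \Gamma_0$ with $\pair{p}{h} = \U$ solves problem \ref{pb2} if
and only if the conditions \eqref{crit} hold for some $\beta \in \R$.
\end{proof}

In the last proof, beliefs appear as Lagrange multipliers of a constraint on
energies. We borrow this viewpoint from Wainwright, Jaakkola and Willsky
\cite{WJW}, who use it for convex combinations of log-partition functions.

\begin{proof}[Proof of theorem \ref{thm3}]
For $v \in C_0$, write $V = \zeta v$ and $p = \rho^\beta(V)$. By \eqref{dual}
and lemma \ref{lem}, the constraint $v \in [h]$ is the linear system
\[
  \pair{cq}{V} = \pair{q}{h} \qquad \text{for all } q \in \Ker(d).
\]
The differential of $\check F^\beta$ at $V$ is $cp$. A solution $V$ of the
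system is critical exactly when this differential lies in the space of linear
forms defining the system, that is, when
\begin{equation} \label{mult}
  cp = cq \qquad \text{for some } q \in \Ker(d).
\end{equation}

We claim that \eqref{mult} is equivalent to $v \in \Fix_+^\beta$, for any
$v \in C_0$. If $v \in w + \Ker(c\zeta)$ with $w \in \Fix^\beta$, then
$V_a = (\zeta w)_a$ wherever $c_a \neq 0$, and $q = \rho^\beta(\zeta w)$
satisfies \eqref{mult}. Conversely, assume \eqref{mult}. Each region $b$ lies in
a maximal region $a$, and $c_a = 1$ gives $q_b = \pi_*^{a \to b} p_a$. Thus $q$
is unique, belongs to $\Gamma_0$, and depends smoothly on $v$. Put
\begin{equation} \label{retr}
  W = V + \frac 1 \beta \ln \frac p q,
  \qquad r^\beta(v) = \zeta^{-1} W .
\end{equation}
Then $\rho^\beta(W) = q$, so $r^\beta(v) \in \Fix^\beta$. Also $cW = cV$ by
\eqref{mult}, so $v - r^\beta(v) \in \Ker(c\zeta)$. This proves the claim.

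The smooth map $r^\beta$ fixes every point of $\Fix^\beta$, where $q = p$. It
preserves classes, because
$\Ker(c\zeta) \subseteq \Ker(d)^\perp = \delta C_1$ by lemma \ref{lem}. It
therefore maps $[h] \cap \Fix_+^\beta$ onto $[h] \cap \Fix^\beta$.
\end{proof}

\section{Conclusion}

The principles on beliefs and on potentials exchange constraints and
multipliers. In problems \ref{pb1} and \ref{pb2}, consistency is imposed and
criticality yields energy conservation, up to constants. In problem \ref{pb3},
energy conservation is imposed and criticality yields consistency, up to the
regions of weight zero.

The route taken in \cite{P22} is longer. Interaction decomposition first
identifies the class $[h]$ with the global energy $\sum_a h_a$ \cite{P19,phd}.
This gives a factorisation $c - \zeta^{-1} = \delta\Psi$, which is applied three
times in the proof of theorem \ref{thm3}, twice in transposed form, to study the
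auxiliary density $\zeta^*(cp)$. The proof above dispenses with these steps. The
first of them is even false in our generality: for $K = \{\{1,2\},\{1,3\}\}$ one
has $C_1 = 0$, while every potential $(f(x_1), -f(x_1))$ has global energy zero.

We nevertheless obtain the same retraction. Lemma \ref{lem} and \eqref{mult}
give $\zeta^*(cp) = \zeta^*(cq) = q$, and the energies \eqref{retr} have Gibbs
states $q$ and the same local partition functions as $V$. These properties
define $W$ in \cite{P22}. The positivity of $q$, which is needed to take its
logarithm and is left implicit there, is immediate from
$q_b = \pi_*^{a \to b} p_a$.

For theorems \ref{thm1} and \ref{thm2}, the closest earlier result is
\cite[thm.~2.1]{SP}. It uses M\"obius inversion to characterise the critical
points of a sum $\sum_a c_a f_a$ on consistent families, over any finite poset.
Equation \eqref{crit} is a short normalised form of that computation, and we
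claim no priority for removing intersection closure from theorem \ref{thm1}.
That result concerns the side of beliefs, while \cite{Werner} leaves cluster
methods aside. What we add is that the same double count, read as a description
of the constraint $v \in [h]$, settles problem \ref{pb3} and its retraction on
every hypergraph.

\end{document}
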